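# Do GANs Need Regularization to Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on an unregularized Wasserstein GAN is widely expected to cycle or diverge even near the solution, because the Jacobian there has purely imaginary eigenvalues. We show that this expectation is wrong for almost every sufficiently wide discriminator. The oscillation of the generator teaches the discriminator a potential well around the solution, and this well then damps the oscillation. For an analytic generator with $n$ parameters, almost every data distribution it can represent, and almost every tanh discriminator of width at least $2n$, plain simultaneous and alternating gradient descent converge linearly from every nearby initialization. The data may have a density or lie on a lower dimensional manifold. The result follows from a criterion that also covers the original GAN loss and minibatch training, and that is necessary as well as sufficient for simultaneous gradient descent. For conditional GANs with a linear generator, we show that one additional discriminator feature gives global convergence, and we find the sharp bound on its weight.

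## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) are trained by gradient methods on a two-player game. Their local convergence is usually analyzed through the Jacobian of the gradient vector field at an equilibrium with zero discriminator. In this way, Nagarajan & Kolter (2017) proved local convergence for strictly concave losses and absolutely continuous distributions. They also gave a Wasserstein GAN (WGAN; Arjovsky et al., 2017) that cycles. Mescheder, Geiger & Nowozin (2018) introduced the Dirac-GAN, on which both losses fail. They attributed the failure to discriminator gradients orthogonal to the data manifold, and proved that zero-centered gradient penalties repair it.

The same paper contains an observation that this picture does not explain. In its two-dimensional experiments, unregularized training converges to *energy solutions*, whose discriminator forms a potential well around the data. The authors prove that such solutions are stable. They leave open when these solutions exist, and their theory gives no reason why training should find one.

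Later convergence results build a source of damping into the problem. Examples are optimistic updates (Daskalakis et al., 2018; Liang & Stokes, 2019) and weight decay on the discriminator (Balaji et al., 2021; Becker et al., 2023). The closest result to ours is due to Wang & Chizat (2023), who show that a nonzero symmetric part of the Jacobian generically suffices. For the WGAN and hinge losses, however, that symmetric part vanishes at the zero discriminator. Simultaneous gradient descent is then linearly unstable for every learning rate.

In this paper we show that training converges nonetheless. A wide discriminator has parameters that the linearization does not see. The oscillation moves these parameters at second order, in the direction that damps it. The counterexamples above are correct, but their discriminators have no such parameters.

| Unregularized training | Known obstruction | This paper |
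|---|---|---|
| WGAN or hinge loss, data with a density | cycles | local convergence for a.e. wide discriminator (Thm. 4.4) |
| WGAN or hinge loss, data on a manifold | Dirac-GAN | local convergence for a.e. wide discriminator (Thm. 4.4) |
| Original loss, imaginary eigenvalues | Dirac-GAN | local convergence if an energy function is representable (Lemma 4.3) |
| Conditional WGAN, linear generator | bilinear game | global convergence with one more feature (Thm. 3.1) |

*Table 1: Convergence without regularization, under the hypotheses of the cited statements.*

Our contributions are the following:

- We identify the mechanism by which unregularized training produces energy solutions.
- We prove a sharp global convergence theorem for conditional GANs.
- We give a convergence criterion for general architectures, and prove that almost every wide WGAN discriminator satisfies it.

The proofs are in the supplementary material.

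## 2 Self-stabilization in GAN training

### 2.1 Background

Let $p_\theta$ be the distribution of $G_\theta(z)$ for $z\sim p(z)$, and let $p_{\mathcal D}$ be the data distribution on $\mathbb R^d$. The objective and the gradient vector field are

$$L(\theta,\psi)=\mathrm E_{p_\theta}[f(D_\psi)]+\mathrm E_{p_{\mathcal D}}[f(-D_\psi)],\qquad v=(-\nabla_\theta L,\ \nabla_\psi L).$$

The original GAN uses $f(t)=-\log(1+e^{-t})$. The WGAN uses $f(t)=t$, and the hinge loss is $f(t)=\min(0,t-1)$.

We write $X=(\theta,\psi)$ and call the zeros of $v$ *equilibria*. Simultaneous gradient descent (SimGD) iterates $F_h(X)=X+hv(X)$. Alternating gradient descent (AltGD) performs $n_g$ generator steps followed by $n_d$ discriminator steps.

### 2.2 The Dirac-GAN with one more parameter

The Dirac-GAN has $p_\theta=\delta_\theta$, $p_{\mathcal D}=\delta_0$ and a linear discriminator. Its trajectories are circles. Now take

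$$D_\psi(x)=\psi_1x+\tfrac12\psi_2x^2 .$$

Mescheder et al. (2018, Section E.1) noted that the equilibria $(0,0,\psi_2)$ with $\psi_2>0$ are locally attractive. In fact, they attract everything that moves.

**Lemma 2.1.** *Let $f$ be smooth with $f'>0$. Then $H=\theta^2+\psi_1^2+2\psi_2^2$ is constant along the integral curves of $v$, and every non-constant integral curve converges to $(0,0,\sqrt{H/2})$.*

Up to a change of time, this system is the Nosé–Hoover oscillator at zero temperature, whose invariant spheres are known (Messias & Reinol, 2017).

### 2.3 Where does the damping come from?

Lemma 2.1 rests on two facts. The first is monotonicity. Suppose that $D_\psi$ is linear in $\psi$, and that some $D_e\ge0$ vanishes on the data. Then

$$\tfrac{d}{dt}\langle e,\psi\rangle=\mathrm E_{p_\theta}[f'(D_\psi)D_e]\ge0 .$$

An excursion from the data manifold deepens the well, whichever side it occurs on.

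The second fact is a conservation law that bounds the depth of the well. Together, they bound the total amount of excursion. For data in a subspace, both facts survive for arbitrary networks.

**Lemma 2.2.** *Let $f(t)=t$, and let $p_{\mathcal D}$ and $p(z)$ have compact support, with $p_{\mathcal D}$ supported in a linear subspace $V$. Let*

$$G_\theta(z)=W\rho_\beta(z),\qquad D_\psi(x)=N_\chi(Ux)+\tfrac12x^{\mathsf T}Sx,$$

*where $\rho$ and $N$ are arbitrary smooth networks, $\theta=(W,\beta)$ and $\psi=(U,\chi,S)$. Along every integral curve of $v$, the integral $\int_0^T\mathrm E_{p_{\theta(t)}}[\operatorname{dist}(x,V)^2]\,dt$ is bounded independently of $T$.*

Thus oscillations orthogonal to $V$ cannot persist, whatever happens inside $V$. We call this effect *self-stabilization*, borrowing the term that Damian et al. (2023) use for an analogous feedback in minimization.

## 3 Global convergence for conditional GANs

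We now pass to curved data and finite learning rates. The data are pairs $(x,T(x))$ with $x\sim\pi$, and the generator produces $(x,G_\theta(x))$. Let $\theta\mapsto G_\theta$ and $b\mapsto K_b$ be bounded linear maps from Hilbert spaces to $L^2(\pi;\mathbb R^d)$. This includes kernel and random feature models. We take $f(t)=t$, $\psi=(b,s)$ and

$$D_\psi(x,y)=\langle K_b(x),y\rangle+\tfrac\kappa2\,s\,|y|^2 .$$

For $\kappa=0$ the game is bilinear. The additional feature $|y|^2$ carries no information about the target $T$.

**Theorem 3.1.** *Assume $T=G_{\theta^*}=K_{b^*}$, $\kappa>0$ and $\kappa\|b^*\|<\sqrt8$. For every bounded set of initializations there is $h_0>0$ such that SimGD with $0<h\le h_0$ has bounded iterates and*

$$\sum_{k\ge0}\|G_{\theta_k}-T\|_{L^2(\pi)}^2<\infty .$$

*The constant is sharp. In the scalar case $G_\theta=\theta$, $K_b=b$, whenever $\kappa|b^*|\ge\sqrt8$ there is an initialization with $\theta_0\ne\theta^*$ from which the generator never moves.*

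## 4 General convergence results

We now consider general smooth generators $G_\theta$, $\theta\in\mathbb R^n$, with a compactly supported latent distribution. The discriminator is

$$D_\psi(x)=w^{\mathsf T}\eta_\alpha(x),\qquad\psi=(w,\alpha),$$

with a smooth feature map $\eta$. All parameters are trained.

We assume that $f$ is smooth near $0$ with $f'(0)>0$, and that either $f$ is affine near $0$ or $f''(0)<0$. The generator may also use the non-saturating loss. The ratio of the two learning rates and the numbers $n_g,n_d$ are arbitrary but fixed.

### 4.1 Undamped modes

Define

$$g(\theta,\alpha)=\mathrm E_{p_\theta}[\eta_\alpha],\qquad B(\theta,\alpha)=\partial_\theta g,\qquad Q(\alpha)=-2f''(0)\,\mathrm E_{p_{\mathcal D}}[\eta_\alpha\eta_\alpha^{\mathsf T}],$$

and $\mathcal M_G=\{\theta: p_\theta=p_{\mathcal D}\}$. Without arguments, $B$ and $Q$ are evaluated at a fixed point $X^*=(\theta^*,w^*,\alpha^*)$. Our first two assumptions are versions of the realizability and regularity assumptions of Mescheder et al. (2018).

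**Assumption I.** $p_{\theta^*}=p_{\mathcal D}$ and $w^*=0$.

**Assumption II.** Near $\theta^*$, the set $\mathcal M_G$ is a smooth manifold whose tangent space at $\theta^*$ is $\ker B$. If $f''(0)<0$, the block matrix $(B(\theta,\alpha),Q(\alpha))$ has constant rank for $(\theta,\alpha)$ near $(\theta^*,\alpha^*)$ with $\theta\in\mathcal M_G$.

A unit vector $u\in\mathbb R^n$ is an *undamped mode* of frequency $\omega>0$ if

$$B^{\mathsf T}Bu=\omega^2u\quad\text{and}\quad QBu=0 .$$

These modes give the eigenvalues $\pm i\omega$ of $v'(X^*)$. For the WGAN and hinge losses $Q=0$, so every mode is undamped.

**Assumption III.** Up to sign, each frequency has only one undamped mode. The resulting modes $u_1,\dots,u_r$ have frequencies with $\omega_i+\omega_j\neq\omega_l$ for all $i,j,l$.

The last-layer weights that the linearization does not see form the space $\mathcal S=\ker B^{\mathsf T}\cap\ker Q$.

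**Energy condition.** There is $e\in\mathcal S$ such that

$$\partial_{u_j}^2\,\mathrm E_{p_\theta}[e^{\mathsf T}\eta_{\alpha^*}]\,\big|_{\theta=\theta^*}>0\qquad\text{for } j=1,\dots,r .$$

This asks only that a suitable discriminator exists. The algorithm does not know $e$, and it may start with curvature of the wrong sign.

### 4.2 Convergence

The equilibria near $X^*$ form a manifold. We call one of them *linearly stable* if all eigenvalues of $F_h'$ transversal to this manifold lie inside the unit circle.

**Theorem 4.1.** *Let Assumptions I–III and the energy condition hold. There are $\delta,C>0$ such that, for $0<h\le\delta$ and $|X_0-X^*|\le\delta$, unregularized SimGD and AltGD satisfy:*

1. *$|X_k-X^*|\le C(|X_0-X^*|+h)$ for all $k$.*
2. *$X_k$ converges linearly to an equilibrium with $p_{\theta_\infty}=p_{\mathcal D}$.*
3. *For almost every such $X_0$, the limit is linearly stable.*

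*Conversely, let Assumptions I–III hold and the energy condition fail. Then there is $c>0$ such that, for small $h$, the SimGD operator has an eigenvalue outside the unit circle at every equilibrium within distance $c\sqrt h$ of $X^*$. In particular, statements 1–3 cannot all hold for SimGD.*

The rate in statement 2 depends on the trajectory. By statement 1, the eigenvalues of the undamped modes at the limit have modulus $1-O(h(|X_0-X^*|+h))$. A gradient penalty can therefore still make convergence much faster.

**Theorem 4.2.** *Let Assumptions I–III and the energy condition hold. There are $\delta,C>0$ with the following property. Run SimGD from $|X_0-X^*|\le\delta$ with independent minibatches and learning rates $h_k>0$ satisfying $\sum h_k=\infty$. With probability at least $1-C\sum h_k^2$, the iterates converge to an equilibrium with $p_{\theta_\infty}=p_{\mathcal D}$.*

### 4.3 When does the energy condition hold?

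For strictly concave losses, it suffices that an energy solution can be represented.

**Lemma 4.3.** *Let Assumption I hold, let $f''(0)<0$, and let $\operatorname{supp}p_{\mathcal D}$ be a smooth submanifold. Suppose that some $e^{\mathsf T}\eta_{\alpha^*}$ vanishes on it together with its gradient, and that its Hessian there is positive on all non-tangent vectors. Then the energy condition holds.*

For the WGAN and hinge losses, all our hypotheses hold generically. This is our main result.

**Theorem 4.4.** *Let $f$ be affine near $0$. Let $G_\theta(z)$ be real analytic in $(\theta,z)$, and suppose that the $\theta$-gradient of its first output coordinate never vanishes, as is the case when the output layer has a bias. Let $\eta_\alpha$ be the last hidden layer of a fully connected tanh network with biases and at least two hidden layers, each of width at least $2n$.*

*Then for almost every $\theta^*$, with $p_{\mathcal D}=p_{\theta^*}$, and for almost every $\alpha^*$, the point $(\theta^*,0,\alpha^*)$ satisfies Assumptions I–III and the energy condition. Hence, for all small learning rates, unregularized SimGD and AltGD converge linearly to the data distribution from every nearby initialization.*

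The dimension of the data plays no role. The proof needs only width $2n_0$, where $n_0$ is the codimension of $\mathcal M_G$. For the last layer this is optimal up to a factor of two: with at most $n_0$ features, Assumption II forces $\mathcal S=\{0\}$. The Dirac-GAN and the example of Nagarajan & Kolter (2017) both have one feature and $n_0=1$.

The theorem also covers WGANs with a one-sided gradient penalty, which is inactive near $X^*$. The same holds for weight clipping if $\alpha^*$ lies in the interior of the clipping box.

## 5 Conclusion

Imaginary eigenvalues do not by themselves prevent GAN training from converging. A discriminator with spare parameters learns the missing damping from the oscillation. For Wasserstein GANs with wide discriminators, this happens for almost every choice of hidden weights.

Our general results are local, and the size of the neighborhood depends on the gaps between the frequencies. They assume smooth networks and realizable data. Resonant frequencies, non-realizable data and the two-sided penalty of WGAN-GP are not covered.

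## References

- Arjovsky, Chintala, Bottou. Wasserstein generative adversarial networks. ICML, 2017.
- Balaji et al. Understanding overparameterization in generative adversarial networks. ICLR, 2021.
- Becker, Pandit, Rangan, Fletcher. Local convergence of gradient descent-ascent for training generative adversarial networks. arXiv:2305.08277, 2023.
- Damian, Nichani, Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- Daskalakis, Ilyas, Syrgkanis, Zeng. Training GANs with optimism. ICLR, 2018.
- Fiedler, Liebscher, Alexander. Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory. J. Differential Equations, 2000.
- Goodfellow et al. Generative adversarial nets. NIPS, 2014.
- Leshno, Lin, Pinkus, Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
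- Liang, Stokes. Interaction matters: a note on non-asymptotic local convergence of generative adversarial networks. AISTATS, 2019.
- Merle, Zaag. Optimal estimates for blowup rate and behavior for nonlinear heat equations. Comm. Pure Appl. Math., 1998.
- Mescheder, Geiger, Nowozin. Which training methods for GANs do actually converge? ICML, 2018.
- Messias, Reinol. On the formation of hidden chaotic attractors and nested invariant tori in the Sprott A system. Nonlinear Dynamics, 2017.
- Nagarajan, Kolter. Gradient descent GAN optimization is locally stable. NIPS, 2017.
- Wang, Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. NeurIPS, 2023.

---

# Supplementary Material

## A Preliminaries

We first prove a convergence theorem near a manifold of equilibria that is not normally hyperbolic. For flows with a line of equilibria and one pair of imaginary eigenvalues, this is the elliptic case of the Hopf bifurcation without parameters of Fiedler et al. (2000). We need arbitrarily many oscillators, discrete time and a rate.

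### A.1 Setting

Let $v$ be a smooth vector field near $0\in\mathbb R^N$ that vanishes on a smooth submanifold $\mathcal E\ni0$. Let $F_h=\mathrm{id}+hv_h$, where $v_h(x)$ is smooth in $(x,h)$, $v_0=v$, and $v_h=0$ on $\mathcal E$. Put $J=v'(0)$ and $Y=T_0\mathcal E$.

**(H1)** $J+J^{\mathsf T}\preceq0$ and $\ker J=Y$.

If $Jx=i\omega x$ with $\omega$ real, then $\bar x^{\mathsf T}(J+J^{\mathsf T})x=0$, so $J^{\mathsf T}x=-Jx$. Hence the imaginary eigenvalues are semisimple. Their eigenspaces are orthogonal to each other and to the stable subspace $Z$.

**(H2)** The nonzero imaginary eigenvalues $\pm i\omega_1,\dots,\pm i\omega_r$, with $\omega_j>0$, are simple, and $\omega_i+\omega_j\ne\omega_l$ for all $i,j,l$.

Let $E_j$ be the real eigenplane of $\pm i\omega_j$. We identify it isometrically with $\mathbb C$ so that $J$ acts as $i\omega_j$. Let $P_j$ and $P_Y$ be the orthogonal projections onto $E_j$ and $Y$.

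**(H3)** There are $a_1,\dots,a_r\in Y$ such that

$$\operatorname{tr}(P_jv'(x)P_j)=-\langle a_j,x\rangle+O(|x|^2)\quad\text{for }x\in\mathcal E,$$

and the mean of $\frac12P_Yv''(0)[z,z]$ over the unit circle of $E_j$ is $a_j/4$.

**(H4)** There is $e\in Y$ with $\langle e,a_j\rangle>0$ for all $j$.

The essential point in (H3) is that the same vector $a_j$ appears twice. Oscillator $j$ drives the system along $\mathcal E$ in the direction that increases its own damping fastest.

**Theorem A.1.** *Assume (H1)–(H4). There are $\delta,C>0$ such that the following hold for $|x_0|\le\delta$, $0<h\le\delta$ and $x_{k+1}=F_h(x_k)$.*

*(a) $|x_k|\le C(|x_0|+h)$ for all $k$.*

*(b) $x_k$ converges linearly to a point of $\mathcal E$.*

*(c) For almost every $x_0$, the limit is linearly stable.*

*(d) Let instead $x_{k+1}=x_k+h_k(v(x_k)+\varepsilon_k)$, where $\sum h_k=\infty$ and the $\varepsilon_k$ are martingale differences, bounded by a given constant while $x_k$ is near $0$. Then $x_k$ converges to a point of $\mathcal E$ with probability at least $1-C\sum h_k^2$.*

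*If (H1)–(H3) hold, (H4) fails and $v_h=v$, then there is $c>0$ such that, for small $h$, $F_h'$ has an eigenvalue outside the unit circle at every fixed point with $|x|\le c\sqrt h$.*

We use a discrete variant of a lemma of Merle & Zaag (1998).

**Lemma A.2.** *Let $A_k,B_k\ge0$ with $A_k+B_k>0$, and let $0\le p<q$. Suppose that*

$$A_{k+1}\le pA_k+o(A_k+B_k),\qquad B_{k+1}\ge qB_k-o(A_k+B_k).$$

*Then $B_k=o(A_k)$ or $A_k=o(B_k)$.*

*Proof.* If the first alternative fails, there is $M>0$ such that $t_k=A_k/B_k\le M$ infinitely often. For large $k$ with $t_k\le M$, we have $t_{k+1}\le(p/q)t_k+o(1)\le M$. So this recursion holds for all large $k$, and $t_k\to0$. ∎

### A.2 Proof of Theorem A.1

The constants $c,C$ and those in $O(\cdot)$ do not depend on $\delta$, $h$ or the trajectory.

**Step 1: normal form.** This step does not use (H4). Parameterize $\mathcal E$ by $\chi(y)=y+O(|y|^2)$, $y\in Y$. Write the elements of $Y^\perp$ as $\xi=(z,\zeta)\in\mathbb C^r\times Z$.

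The spectral projections of $v_h'(\chi(y))$ for the eigenvalues near $\pm i\omega_j$, and for the stable part of the spectrum, are smooth in $(y,h)$. Hence there is a smooth family of linear maps $\Gamma(y,h):Y^\perp\to\mathbb R^N$, with $\Gamma(0,0)$ the inclusion, such that

$$v_h'(\chi(y))\,\Gamma=\Gamma\operatorname{diag}(\mu_1,\dots,\mu_r,S).$$

Here $\mu_j(0,0)=i\omega_j$ and $S(0,0)=J|_Z$. We give $Z$ an inner product for which $\langle S\zeta,\zeta\rangle\le-c|\zeta|^2$ for small $(y,h)$.

Use the coordinates $x=\chi(y)+\Gamma(y,h)\xi$. Since $F_0=\mathrm{id}$, the update again has the form $\mathrm{id}+h\tilde v_h$ with $\tilde v_h$ smooth, and $\tilde v_0$ represents $v$. On $\{\xi=0\}$, the field $\tilde v_h$ vanishes and has derivative $\operatorname{diag}(0,\mu_1,\dots,\mu_r,S)$.

At $y=0$ and $h=0$, the $y$-component of $\tilde v_h$ is $P_Yv(\xi)+O(|\xi|^3)$. By (H3), the coefficient of $|z_j|^2$ in this component is $a_j/4$.

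Now apply the classical Poincaré normalization, which adds to $y$ and $z$ quadratic forms in $(z,\bar z)$. At $y=0$ and $h=0$, it removes from the $y$-component every quadratic monomial in $(z,\bar z)$ of nonzero frequency. It removes from the $z_l$-component every such monomial of frequency different from $\omega_l$. The frequencies are $\pm\omega_i\pm\omega_j$, so by (H2) only the terms $|z_j|^2$ in the $y$-component remain.

This change of variables is the identity to first order on $\{\xi=0\}$. With

$$\rho=|y|+|\xi|+h,\qquad\mathcal R=\rho|z|^2+|\zeta||\xi|,$$

we therefore obtain

$$\tilde v_h^{\,y}=\tfrac14\sum_ja_j|z_j|^2+O(\mathcal R),\qquad
\tilde v_h^{\,z_j}=\mu_jz_j+O(\mathcal R),\qquad
\tilde v_h^{\,\zeta}=S\zeta+O(|\xi|^2).\tag{1}$$

Define $d_j(y,h)=-2\operatorname{Re}\mu_j-h|\mu_j|^2$, so that $|1+h\mu_j|^2=1-hd_j$. First-order perturbation theory for simple eigenvalues and (H3) give

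$$d_j(0,0)=0,\qquad\nabla_yd_j(0,0)=a_j.\tag{2}$$

Write $\Delta\phi=(\phi\circ F_h-\phi)/h$. For $h=0$, this denotes the derivative along $v$. For any fixed small $\bar y$, (1) gives

$$\Delta|z_j|^2=-d_j|z_j|^2+O(|\xi|\mathcal R),\tag{3}$$

$$\Delta\big(2|y-\bar y|^2\big)=\sum_j\langle a_j,y-\bar y\rangle|z_j|^2+O\big(|y-\bar y|\mathcal R+h|\xi|^4\big),\tag{4}$$

$$\Delta|\zeta|^2\le-c|\zeta|^2+C|z|^4.\tag{5}$$

**Step 2: proof of (a), and convergence.** Let $H=|\xi|^2+2|y|^2$. Add (3)–(5) with $\bar y=0$. By (2), the terms $\langle a_j,y\rangle|z_j|^2$ cancel, so

$$\Delta H\le C(h+|y|^2)|z|^2+C\rho\mathcal R+C|\xi|^4-c|\zeta|^2 .$$

Absorbing $\rho|\zeta||\xi|$ by Young's inequality gives

$$\Delta H\le C_1(h+H)|\xi|^2.\tag{6}$$

Next let $\sigma=\langle e,y\rangle-K|\zeta|^2$. By (1), (5) and (H4),

$$\Delta\sigma\ge c|z|^2-C\mathcal R+Kc|\zeta|^2-KC|z|^4 .$$

Choose $K$ large, then restrict to small $\rho$, and finally multiply $\sigma$ by a constant. This yields

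$$\Delta\sigma\ge|\xi|^2,\qquad|\sigma|\le C\sqrt H.\tag{7}$$

Let $R_k=\max_{l\le k}\sqrt{H_l}$. While the iterates stay in a fixed small ball, (6) and (7) give

$$H_{l+1}-H_l\le C_1(h+R_k^2)(\sigma_{l+1}-\sigma_l)\qquad(l<k).$$

Summing, we find $R_k^2\le H_0+C(h+R_k^2)R_k$. Choose the ball so small that $CR_k\le\frac12$ in it. Then $R_k\le C(\sqrt{H_0}+h)$.

Each step has length $O(h)$. By induction, the iterates therefore never leave the ball if $\delta$ is small. This proves (a).

By (7), $\sum_k h|\xi_k|^2<\infty$. Thus $\xi_k\to0$, and by (1), $y_k$ converges to some $\bar y$.

**Step 3: proof of (b).** Fix $h$ and the trajectory. We may assume $\xi_k\ne0$ for all $k$. Split

$$|\xi|^2=N^-+N^0+N^+,$$

where $N^0$ and $N^+$ collect the $|z_j|^2$ with $d_j(\bar y,h)=0$ and $d_j(\bar y,h)<0$, respectively. By (3) and (5), there is $\epsilon\in(0,1)$ such that, up to errors $o(|\xi_k|^2)$,

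$$N^-_{k+1}\le(1-\epsilon)N_k^-,\qquad N^0_{k+1}=N^0_k,\qquad N^+_{k+1}\ge(1+\epsilon)N_k^+ .$$

Apply Lemma A.2 to $(N^-,N^0+N^+)$ and to $(N^-+N^0,N^+)$. It shows that one of the three terms equals $(1-o(1))|\xi_k|^2$.

This term is not $N^+$, since $\xi_k\to0$. If it is $N^-$, then $\xi_k$ converges linearly, and by (1) so does $y_k$. It remains to exclude $N^0$.

Suppose that $N^0$ dominates. Then $|\zeta_k|=o(|\xi_k|)$, so $\mathcal R\le C\delta|\xi|^2$ for large $k$. For the indices in $N^0$, (2) gives

$$d_j(y,h)=\langle a_j,y-\bar y\rangle+O(\delta|y-\bar y|).$$

Put $\tilde H=N^0+2|y-\bar y|^2$. The leading terms of (3) and (4) cancel again, and for large $k$,

$$|\Delta\tilde H|\le C\delta\,\tilde H^{1/2}|\xi|^2 .$$

Moreover, by (7),

$$\sum_{l\ge k}h|\xi_l|^2\le\sigma_\infty-\sigma_k\le C\tilde H_k^{1/2}.$$

The sequence $\tilde H_k$ is eventually positive and tends to zero. So there are arbitrarily large $k$ with $\tilde H_k=\max_{l\ge k}\tilde H_l$. For such $k$,

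$$\tilde H_k\le\sum_{l\ge k}|\tilde H_{l+1}-\tilde H_l|\le C\delta\,\tilde H_k .$$

This is a contradiction if $C\delta<1$.

**Step 4: proof of (c).** Fix $h$, a nonempty set $I\subseteq\{1,\dots,r\}$ and a rational $q\in(0,1)$. Let $\epsilon=\epsilon(q)>0$ be small. Let $W_{I,q}$ be the closed set of points whose orbit stays in a fixed small closed ball and satisfies, for all $k\ge0$:

- $|\xi_k|\le\epsilon q^{2k}$;
- $|1+h\mu_j(y_k,h)|\ge q$ for $j\in I$;
- $|1+h\mu_j(y_k,h)|\le1$ for $j\notin I$.

Take two points of $W_{I,q}$ that differ only in the coordinates $z_j$, $j\in I$. Let $M$ be the supremum over $k$ of the distance between their orbits. By (1), the difference of the orbits obeys the block-diagonal linear recursion with blocks $\mathrm{id}$, $1+h\mu_j$ and $\mathrm{id}+hS$, up to an error $O(\epsilon q^{2k}M)$ at step $k$.

The blocks outside $I$ have norm at most one, and their initial difference is zero. Summing forward bounds their difference by $C\epsilon M/(1-q)$.

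The blocks in $I$ have inverses of norm at most $1/q$, and their difference is $O(q^{2k})$. Summing backward from infinity bounds it by $C\epsilon M/(q(1-q))$.

For small $\epsilon$, these bounds force $M=0$. By Fubini's theorem, $W_{I,q}$ is a null set.

Now consider an orbit whose limit is not linearly stable. Then $I=\{j:d_j(\bar y,h)\le0\}$ is nonempty. By (b), the orbit eventually enters $W_{I,q}$ for some $q$. Since $F_h$ is a local diffeomorphism, the countable union of all iterated preimages of these sets is null.

**Step 5: proof of (d).** We may assume that $\sum h_k^2$ is small, since otherwise the claim is vacuous. Use the coordinates for $h=0$. Fix a small $R>0$ and put $V=H-2C_1R^2\sigma$. By (6) and (7),

$$\Delta V\le-C_1R^2|\xi|^2\ \text{ on }\{H\le R^2\},\qquad|V-H|\le R^2/8\ \text{ on }\{H\le2R^2\}.$$

Stop the process when $H$ first exceeds $R^2$. The stopped process stays in $\{H\le2R^2\}$. Up to the stopping time, Taylor's formula gives

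$$V_k\le V_0-C_1R^2\sum_{l<k}h_l|\xi_l|^2+M_k+C\sum_lh_l^2,$$

where $M_k$ is a martingale with $\mathrm E M_k^2\le C\sum h_l^2$. For small $\delta$, stopping requires $M_k\ge R^2/4$ for some $k$. By Doob's inequality, this has probability at most $C\sum h_l^2$.

Consider the event that the process is never stopped. Since $M_k$ converges almost surely, $\sum h_k|\xi_k|^2<\infty$ on this event. The increments of $y_k$ and of $|\xi_k|^2$ consist of a summable term $O(h_k|\xi_k|^2+h_k^2)$ and the increment of an $L^2$-bounded martingale. So both sequences converge. The limit of $|\xi_k|^2$ is zero, because $\sum h_k=\infty$.

**Step 6: the converse.** Since $J$ is invertible on $Y^\perp$, (1) shows that all fixed points near $0$ lie in $\mathcal E$. If $v_h=v$, then $\mu_j$ does not depend on $h$, and

$$d_j=\langle a_j,y\rangle+O(|y|^2)-h|\mu_j|^2 .$$

If (H4) fails, then for each $y$ there is $j$ with $\langle a_j,y\rangle\le0$. For $|y|\le c\sqrt h$, this gives $d_j<0$, that is, $|1+h\mu_j|>1$. ∎

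## B Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** We have

$$v=f'(D_\psi(\theta))\,\big(-\psi_1-\psi_2\theta,\ \theta,\ \theta^2/2\big).$$

So $\dot H=0$ and $\dot\psi_2\ge0$, with equality only if $\theta=0$. By LaSalle's principle, the limit set is a connected invariant subset of $\{\theta=0\}$. It is therefore one of the points $(0,0,\pm\sqrt{H/2})$. A non-constant curve starts with $\psi_2>-\sqrt{H/2}$, so the sign is positive. ∎

**Proof of Lemma 2.2.** Let $\Pi$ be the orthogonal projection onto $V^\perp$. The matrix $\Lambda=I+\lambda\Pi$ fixes the data. Hence $L$ is invariant under

$$(W,U,S)\mapsto(\Lambda W,\ U\Lambda^{-1},\ \Lambda^{-1}S\Lambda^{-1}).$$

Differentiating at $\lambda=0$ gives

$$\langle\Pi W,\nabla_WL\rangle=\langle U\Pi,\nabla_UL\rangle+\langle\Pi S+S\Pi,\nabla_SL\rangle .$$

So $\|\Pi W\|^2+\|U\Pi\|^2+\|\Pi S\|^2+\|S\Pi\|^2$ is conserved, and $\operatorname{tr}(\Pi S)$ is bounded. The claim follows from $\frac{d}{dt}\operatorname{tr}(\Pi S)=\frac12\mathrm E_{p_\theta}|\Pi x|^2$. ∎

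**Proof of Theorem 3.1.** Put $u=\theta-\theta^*$ and $c=\kappa\|b^*\|$. Then

$$L=\langle K_{b+\kappa sb^*},G_u\rangle+\tfrac\kappa2s\|G_u\|^2 .$$

Write the first term as $\langle\psi,Bu\rangle$. The unit vector $e=(-\kappa b^*,1)/\sqrt{1+c^2}$ is orthogonal to the range of $B$. Moreover, $(0,1)=(e+t)/\sqrt{1+c^2}$ for some $t\perp e$ with $\|t\|=c$.

Decompose $\psi=\sigma e+\psi'$ with $\psi'\perp e$. Then

$$L=\langle\psi',Bu\rangle+(\sigma+\langle t,\psi'\rangle)E(u),\qquad E(u)=\frac{\kappa\|G_u\|^2}{2\sqrt{1+c^2}} .$$

Let $R^2=\|u\|^2+\|\psi'\|^2$ and $H=R^2+2\sigma^2$. Since $E$ is quadratic, $\langle\nabla H,v\rangle=-2\langle t,\psi'\rangle E$. Hence SimGD satisfies

$$\sigma_{k+1}=\sigma_k+hE_k,\qquad H_{k+1}\le H_k+2cR_k(\sigma_{k+1}-\sigma_k)+2h^2\|v_k\|^2.\tag{8}$$

We compare with the planar linear system

$$\dot{\bar R}=c\bar R-2\bar\sigma,\qquad\dot{\bar\sigma}=\bar R,$$

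started at $\bar R=(R_0^2+2)^{1/2}$ and $\bar\sigma=\sigma_0$. Its eigenvalues are non-real because $c^2<8$. So $\bar R$ has a first zero within half a period.

Until then $\bar\sigma$ increases. We may thus regard $\bar R$ as a function of $\sigma\in[\sigma_0,\sigma_{\max}]$, with

$$\tfrac{d}{d\sigma}(\bar R^2+2\sigma^2)=2c\bar R,\qquad\bar R(\sigma_{\max})=0 .$$

The quantities $\sigma_{\max}$ and $\max\bar R$, and the Lipschitz constant of $\bar R^2$, are bounded on bounded sets of initializations.

We claim that, for small $h$ and all $k$,

$$\sigma_k\le\sigma_{\max}\quad\text{and}\quad R_k^2\le\bar R(\sigma_k)^2-1 .$$

This holds for $k=0$. Suppose it holds up to $k$. Then the iterates up to $k+1$ lie in a fixed bounded set, and $0\le\sigma_{l+1}-\sigma_l\le Ch$ for $l\le k$. For small $h$, it follows that $\sigma_{l+1}\le\sigma_{\max}$ and that $R_l\le\bar R$ on $[\sigma_l,\sigma_{l+1}]$. Summing (8) gives

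$$R_{k+1}^2\le\bar R(\sigma_{k+1})^2-2+2h^2\sum_{l\le k}\|v_l\|^2 .$$

On the bounded set we have $\|\nabla_\psi L\|^2\le CE$. By (8), this gives $h\sum_{l\le k}\|\nabla_\psi L_l\|^2\le C$. Also,

$$L_{l+1}-L_l=h\|\nabla_\psi L_l\|^2-h\|\nabla_\theta L_l\|^2+O(h^2\|v_l\|^2),$$

and $L$ is bounded. Thus $h\sum_{l\le k}\|v_l\|^2\le C$, which closes the induction for small $h$.

The iterates are therefore bounded, and $h\sum_kE_k\le\sigma_{\max}-\sigma_0$.

In the scalar case, $T=\theta^*=b^*$ and $L=b(\theta-T)+\frac\kappa2s(\theta^2-T^2)$. If $\kappa^2T^2\ge8$, the equation $2+\kappa^2\theta(\theta+T)=0$ has a real root $\theta_0$, and $\theta_0\ne T$. Start from $(\theta_0,0,0)$. By induction,

$$\theta_k=\theta_0,\qquad b_k=kh(\theta_0-T),\qquad s_k=\tfrac\kappa2kh(\theta_0^2-T^2),$$

because $\partial_\theta L=b_k+\kappa s_k\theta_0=0$ at each step. ∎

## C General convergence results

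**Proof of Theorems 4.1 and 4.2.** We verify the hypotheses of Theorem A.1, with the origin at $X^*$.

*Normalization.* For learning rates $h$ and $\tau h$, the update is $\mathrm{id}+h(n_gv_\theta,\tau n_dv_\psi)+O(h^2)$, with $n_g=n_d=1$ and no remainder for SimGD. It is smooth in $(X,h)$ and fixes every equilibrium.

Multiplying $\theta$, $f$ and $h$ by positive constants does not affect our assumptions. We may therefore assume that the leading term is $hv$ and that $f'(0)=1$. Then

$$v_\theta=-\nabla_\theta\mathrm E_{p_\theta}[\ell(D_\psi)],\qquad
v_\psi=\mathrm E_{p_\theta}[f'(D_\psi)\nabla_\psi D_\psi]-\mathrm E_{p_{\mathcal D}}[f'(-D_\psi)\nabla_\psi D_\psi],$$

where $\ell(t)=f(t)$, or $\ell(t)=-f(-t)$ for the non-saturating loss.

We use two exact identities near $X^*$, in the coordinates $(\theta,w,\alpha)$. If $w=0$, then

$$v=\big(0,\ g(\theta,\alpha)-g(\theta^*,\alpha),\ 0\big).\tag{9}$$

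If $\theta\in\mathcal M_G$ and $Q(\alpha)w=0$, then

$$v=\big(-B(\theta,\alpha)^{\mathsf T}w,\ 0,\ 0\big)\quad\text{and}\quad\partial_wv_w=-Q(\alpha).\tag{10}$$

Indeed, in the second case either $f$ is affine near $0$, or $D_\psi$ vanishes on $\operatorname{supp}p_{\mathcal D}$.

*The manifold of equilibria.* Near $X^*$, put

$$\mathcal E=\{(\theta,w,\alpha):\ \theta\in\mathcal M_G,\ B(\theta,\alpha)^{\mathsf T}w=0,\ Q(\alpha)w=0\}.$$

By (10), $v=0$ on $\mathcal E$.

The constant rank condition of Assumption II also holds when $Q=0$. Indeed, $B(\theta,\alpha)$ annihilates $T_\theta\mathcal M_G$, so its rank cannot exceed that of $B$, and rank is lower semicontinuous. Hence $\mathcal E$ is a smooth manifold, with tangent space

$$Y=\ker B\times\mathcal S\times\mathbb R^{\dim\alpha}.$$

*(H1) and (H2).* The Jacobian is $J(\theta,w,\alpha)=(-B^{\mathsf T}w,\ B\theta-Qw,\ 0)$, with $Q\succeq0$. So $J+J^{\mathsf T}\preceq0$, and every eigenvector for an imaginary eigenvalue, including zero, has $Qw=0$.

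It follows that $\ker J=Y$. It also follows that the nonzero imaginary eigenvalues are the $\pm i\omega_j$, and that $E_j$ has the orthonormal basis

$$(u_j,0,0),\quad(0,b_j,0),\qquad b_j=Bu_j/\omega_j .$$

Assumption III now gives (H2).

*(H3) and (H4).* Let $a_j=(0,\ P_{\mathcal S}\,\partial^2_{u_j}g(\theta^*,\alpha^*),\ 0)$. Then (H4) is exactly the energy condition.

For $X\in\mathcal E$, the formula for $v_\theta$ and (10) give

$$\operatorname{tr}(P_jv'(X)P_j)=-w^{\mathsf T}\partial_{u_j}^2g(\theta,\alpha)+O(|w|^2)-b_j^{\mathsf T}Q(\alpha)b_j .$$

The function $b_j^{\mathsf T}Q(\alpha)b_j$ is nonnegative and vanishes at $\alpha^*$, so it is $O(|\alpha-\alpha^*|^2)$. On $\mathcal E$ we also have $w=P_{\mathcal S}w+O(|X-X^*|^2)$. This proves the first part of (H3).

The mean of a quadratic form over a unit circle is the average of its values on an orthonormal basis. By (9), $\frac12P_Yv''(X^*)$ has the value $a_j/2$ on $(u_j,0,0)$. By (10), $v$ is linear along $(0,b_j,0)$, so the value there is zero. The mean is therefore $a_j/4$.

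Theorem A.1 now gives Theorem 4.1. Minibatch gradients are unbiased, and they are bounded near $X^*$ because the distributions have compact support. So part (d) gives Theorem 4.2. ∎

**Proof of Lemma 4.3.** Write $D_e=e^{\mathsf T}\eta_{\alpha^*}$. Since $D_e$ and $\nabla D_e$ vanish on the data manifold, we have $e\in\mathcal S$, and $\nabla^2D_e$ annihilates tangent vectors. For an undamped mode $u$, let $\nu(z)=\partial_uG_{\theta^*}(z)$. Then

$$\partial_u^2\,\mathrm E_{p_\theta}[D_e]\,\big|_{\theta=\theta^*}=\mathrm E\big[\nu^{\mathsf T}\nabla^2D_e(G_{\theta^*})\,\nu\big]\ge0 .$$

Equality would imply that $\nu$ is almost surely tangent to the manifold. The function $D_{Bu}=(Bu)^{\mathsf T}\eta_{\alpha^*}$ vanishes on the manifold, because $QBu=0$. We would therefore get

$$\omega^2=|Bu|^2=\mathrm E\big[\nabla D_{Bu}(G_{\theta^*})^{\mathsf T}\nu\big]=0,$$

a contradiction. ∎

## D Wide discriminators

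**Proof of Theorem 4.4.** For smooth $\varphi:\mathbb R^d\to\mathbb R$, write $\Phi_\varphi(\theta)=\mathrm E_{p_\theta}[\varphi]$.

**Step 1: almost every $\theta^*$ is regular.** For polynomials $\varphi$, the functions $\Phi_\varphi$ are analytic. Let $n_0$ be the maximum over $\theta$ of the dimension spanned by their gradients. By analyticity, this maximum is attained outside a null set. Fix such a $\theta^*$.

Choose $n_0$ polynomials whose gradients $\nabla\Phi_\varphi$ are independent at $\theta^*$. Near $\theta^*$, these gradients span all the others. So every moment of $p_\theta$ is constant on their common local level manifold through $\theta^*$.

Moments determine compactly supported distributions. Hence this level manifold coincides with $\mathcal M_G$ near $\theta^*$.

Let $\mathcal N\cong\mathbb R^{n_0}$ be its normal space at $\theta^*$. We may assume $n_0\ge1$, since otherwise there are no modes. For smooth $\varphi$, let $\gamma(\varphi)=\nabla\Phi_\varphi(\theta^*)\in\mathcal N$, and let $A(\varphi)$ be the Hessian $\nabla^2\Phi_\varphi(\theta^*)$, restricted as a quadratic form to $\mathcal N$.

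**Step 2: there is $\varphi_0$ with $\gamma(\varphi_0)=0$, $A(\varphi_0)\succeq0$ and $A(\varphi_0)\neq0$.** Suppose not. Then the subspace $\{A(\varphi):\gamma(\varphi)=0\}$ misses the compact convex set of positive semidefinite matrices of trace one. By separation, some positive definite matrix on $\mathcal N$ is orthogonal to this subspace.

If $\gamma(\varphi)=0$, the Hessian form of $\Phi_\varphi$ vanishes on $T_{\theta^*}\mathcal M_G$, because $\Phi_\varphi$ is constant on $\mathcal M_G$. Extend the matrix by the identity on this tangent space. We obtain a positive definite $\Sigma$ on $\mathbb R^n$ such that $\gamma(\varphi)=0$ implies $\operatorname{tr}(\Sigma\nabla^2\Phi_\varphi(\theta^*))=0$. Hence there is $\beta\in\mathbb R^n$ with

$$\operatorname{tr}\big(\Sigma\,\nabla^2\Phi_\varphi(\theta^*)\big)=\beta^{\mathsf T}\gamma(\varphi)\qquad\text{for all smooth }\varphi .$$

Take $\varphi(x)=e^{\lambda x_1}$. Writing $G^1$ for the first output coordinate, we get at $\theta^*$

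$$\mathrm E\Big[e^{\lambda G^1}\Big(\lambda^2\,(\nabla_\theta G^1)^{\mathsf T}\Sigma\,\nabla_\theta G^1+\lambda\operatorname{tr}(\Sigma\nabla_\theta^2G^1)-\lambda\,\beta^{\mathsf T}\nabla_\theta G^1\Big)\Big]=0 .$$

On the compact latent support, the coefficient of $\lambda^2$ is bounded below by a positive constant, and the coefficient of $\lambda$ is bounded. So the integrand is positive for large $\lambda$, a contradiction.

**Step 3: two algebraic conditions.** Fix a nonzero $\nu$ in the range of $A(\varphi_0)$. For a symmetric matrix $M$ on $\mathcal N$ with eigenvalues $\lambda_i$, put

$$P(M)=\det(\nu,M\nu,\dots,M^{n_0-1}\nu)\prod_{i,j,l}\big[(\lambda_i+\lambda_j-\lambda_l)^2-4\lambda_i\lambda_j\big].$$

The product is symmetric in the eigenvalues, so $P$ is a homogeneous polynomial in $M$. If $M\succeq0$ and $P(M)\neq0$, then:

- $M$ is nonsingular and has simple eigenvalues;
- $\sqrt{\lambda_i}+\sqrt{\lambda_j}\ne\sqrt{\lambda_l}$ for all $i,j,l$;
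- no eigenvector of $M$ is orthogonal to $\nu$.

The polynomial $P$ is not identically zero. To see this, take $\lambda_j=9^j$ and eigenvectors that are not orthogonal to $\nu$.

Next define the linear map

$$\Lambda_M\varphi=\Big(\gamma(\varphi),\ \big(\operatorname{tr}(M^iA(\varphi))\big)_{0\le i<n_0}\Big)\in\mathbb R^{2n_0}.$$

Let $r_*$ be the maximum over $M$ of its rank on smooth functions. This rank is attained outside a proper algebraic set. So we can fix a positive definite $M_0$ with $P(M_0)\ne0$ and $\operatorname{rank}\Lambda_{M_0}=r_*$.

For a feature map $\eta$, let $M(\eta)=\sum_i\gamma(\eta_i)\gamma(\eta_i)^{\mathsf T}$. This is the restriction of $B^{\mathsf T}B$ to $\mathcal N$. Call $\eta$ *good* if

$$P(M(\eta))\neq0\quad\text{and}\quad\Lambda_{M(\eta)}\text{ has rank }r_*\text{ on the span of the }\eta_i .$$

Goodness is preserved by small $C^2$ perturbations near the data, by multiplying $\eta$ with a nonzero scalar, and by appending zero features.

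**Step 4: almost every network is good.** The images under $\Lambda_{M_0}$ of the neurons $\tanh(a^{\mathsf T}x+c)$ span the range of $\Lambda_{M_0}$. This follows from the argument of Leshno et al. (1993). Suppose a linear combination of the components of $\Lambda_{M_0}$ annihilates all neurons. Differentiating in $a$ at $a=0$ shows that it annihilates all polynomials, since no derivative of $\tanh$ vanishes identically. Polynomials are dense in $C^2$ on a ball containing the data, so the combination annihilates all smooth functions.

We can therefore choose $n_0$ neurons $\eta'$ with independent $\gamma$-images, and $n_0$ more neurons $\eta''$ such that the images of all $2n_0$ span the range of $\Lambda_{M_0}$. Choose an invertible matrix $U$ with $M(U\eta')=M_0$.

The feature map $\eta=(U\eta',\epsilon\eta'')$ has $M(\eta)=M_0+O(\epsilon^2)$, and its span does not depend on $\epsilon\ne0$. By lower semicontinuity of rank, $\eta$ is good for small $\epsilon\neq0$.

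Place the $2n_0$ neurons in the first hidden layer. Give the second layer the weights $t\operatorname{diag}(U,\epsilon I)$, and give all later layers identity weights on these units. Set all remaining weights and biases to zero. The nonzero units of the last hidden layer then equal $t\eta+O(t^3)$ in $C^2$. So the network is good for small $t\ne0$.

Both parts of goodness require that an analytic function of $\alpha$ does not vanish. For the rank condition, this function is a sum of squares of minors. Since one $\alpha$ is good, almost every $\alpha^*$ is good.

**Step 5: a good network satisfies all hypotheses.** Let $M=M(\eta_{\alpha^*})$. Assumption I holds by construction. Since $M$ is nonsingular, $\ker B=T_{\theta^*}\mathcal M_G$, which is Assumption II.

Since $Q=0$, the undamped modes $u_j$ are the eigenvectors of $M$. So $P(M)\ne0$ gives Assumption III.

By maximality of $r_*$, the map $\Lambda_M$ has the same range on the span of the features as on all smooth functions. Choose $e$ with

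$$\Lambda_M(e^{\mathsf T}\eta_{\alpha^*})=\Lambda_M\varphi_0 .$$

Then $B^{\mathsf T}e=\gamma(\varphi_0)=0$, so $e\in\mathcal S$. Because the eigenvalues of $M$ are simple, each $u_ju_j^{\mathsf T}$ is a polynomial in $M$ of degree less than $n_0$. Hence

$$u_j^{\mathsf T}A(e^{\mathsf T}\eta_{\alpha^*})\,u_j=u_j^{\mathsf T}A(\varphi_0)\,u_j .$$

The right-hand side is positive, since $A(\varphi_0)\succeq0$ and $u_j$ is not orthogonal to its range. This is the energy condition. ∎
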